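# Random-Order Double Greedy for Unweighted Max Cut Is P-Hard Without Its Coins and Parallel With Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrency control lets several threads reproduce a serial run of double greedy. For max cut in uniformly random order, with delay $\tau$ and average degree $d$, the known bound on the expected number of validations is $\tau d$, for both the deterministic and the randomized rule. We determine how far this can be improved.

For the deterministic rule the bound is tight up to a constant when $(d+1)\tau\le n$. Moreover, sampling that rule's output is P-hard on unweighted graphs. With polynomially bounded integer weights, computing its output takes $\tilde\Theta(\sqrt n)$ distributed rounds.

For the randomized rule the worst case, in the same range of $d$, is $\Theta(\tau\log d)$ validations, and $O(\log n)$ rounds suffice for such weights. This does not extend to separable sums, where the randomized rule is also P-hard.

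## 1 Introduction

Shuffling the input often makes a greedy algorithm parallel. Greedy maximal independent set is P-complete in a prescribed order [3], but has logarithmic dependency depth in a random order [4, 5].

Pan et al. [1] analyze double greedy [2] on shuffled input. Their concurrency control protocol, OCC, commits an element when the elements still in flight cannot change its decision. Otherwise the element is *validated*, which stalls the other threads. For max cut they bound the expected number of validations by $\tau d$. Their argument treats the deterministic and randomized rules of [2] alike. The deterministic rule is the classical greedy algorithm for max cut.

We show that the two rules behave very differently. All of the following results are for a uniformly random order.

1. We prove that the deterministic rule is P-hard to simulate on unweighted graphs, even approximately in distribution. No protocol reproduces it in polylogarithmic depth and polynomial work unless $\mathsf P\subseteq\mathsf{RNC}$. The same holds for the randomized rule on the separable sums of [1] (Theorem 6.1).
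2. We prove unconditionally that the deterministic rule needs $\Omega(\sqrt{n/\log^3 n})$ distributed rounds on graphs with integer weights $O(\log n)$. On every graph, $O(\sqrt n)$ rounds suffice (Theorem 6.2).
3. We show that iterating the OCC test reproduces the randomized rule exactly in $O(\log(nW))$ rounds with high probability, on every graph with integer weights of total $W$. On complete graphs this procedure needs $\Omega(\log n)$ rounds (Theorem 6.3).
4. We lower the validation bound for the randomized rule from $\tau d$ to $2\tau(1+\ln d)$. For $(d+1)\tau\le n$, we give graphs on which the bounds for both rules are tight up to constants (Theorem 6.4).

The main difficulty in the first two results is that the order is not ours to choose. We supply timing through small pendant trees, whose outcomes tell a vertex roughly when it has arrived.

## 2 Double greedy on graph cuts

Double greedy starts from $A=\emptyset$ and $B=V$. For each element $v$ in turn it computes
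$$\Delta_+(v)=F(A\cup v)-F(A),\qquad \Delta_-(v)=F(B\setminus v)-F(B).$$
It then either *includes* $v$ in $A$ or *excludes* it from $B$. We write $\sigma_v=+1$ and $\sigma_v=-1$ for these outcomes.

The *deterministic rule* includes $v$ iff $\Delta_+\ge\Delta_-$. The *randomized rule* includes $v$ with probability $[\Delta_+]_+/([\Delta_+]_++[\Delta_-]_+)$, where $0/0=1$.

Let $F$ be the cut function of an $n$-vertex graph with non-negative edge weights $w$. Define
$$h_v=\sum_{x\text{ before }v}w_{xv}\sigma_x,\qquad D_v=\sum_{x\text{ after }v}w_{xv}.$$
Then $\Delta_\pm(v)=D_v\mp h_v$. Take independent uniform thresholds $u_v\in(0,1)$. Both rules include $v$ iff $u_v<p(h_v,D_v)$, where:

- for the deterministic rule, $p(h,D)=\mathbf 1[h\le0]$;
- for the randomized rule, $p(h,D)$ is $(D-h)/(2D)$ clipped to $[0,1]$ if $D>0$, and $p(h,0)=\mathbf 1[h\le0]$.

We generate the random order from independent uniform *arrival times* $t_v\in[0,1]$.

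We use three known facts.

- **Hoeffding's inequality [6].** A sum of $q$ independent variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2q)}$. The same holds for sampling without replacement.
- **The DKW inequality [7].** Among $N$ independent uniform points, every interval $J\subseteq[0,1]$ contains $N|J|\pm\varepsilon N$ points, except with probability $2e^{-\varepsilon^2N/2}$.
- **P-completeness [3].** For a graph $H$ on $\{1,\dots,m\}$, let $I(H)$ be the unique set $I$ such that
$$j\in I\iff j\text{ has no neighbor } i<j\text{ in }I. \tag{1}$$
Deciding membership in $I(H)$ is P-complete. By appending a last vertex adjacent to all others, we may assume that $H$ has no isolated vertices.

## 3 Models of parallel execution

### 3.1 Concurrency control

Suppose that a set $C$ of vertices before $v$ is unresolved. Let $U=w(v,C)$, and let $\hat h$ be the contribution to $h_v$ of the other earlier vertices. On a cut function, the OCC test of [1] reads as follows.

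> Include $v$ if $u_v<p(\hat h+U,D_v)$. Exclude $v$ if $u_v\ge p(\hat h-U,D_v)$. Otherwise the test *fails*.

Since $p$ is non-increasing in $h$, a successful test gives the serial decision. Both values $\hat h\pm U$ are attained by assignments of signs to $C$. Hence no test that is correct for every such assignment fails less often.

The next estimate is from Appendix B.2 of [1].

**Lemma 3.1.** *If $U=0$, the test succeeds. If $U>0$, then under the randomized rule it fails with probability at most $\min(1,U/D_v)$ over $u_v$.*

*Proof.* The failure probability is $p(\hat h-U,D_v)-p(\hat h+U,D_v)$. For $D_v>0$, the randomized $p$ is $1/(2D_v)$-Lipschitz in $h$. □

We use the test in two ways.

**Delay $\tau$.** As in Appendix B of [1], each vertex is tested once, with $C$ equal to the $\tau$ preceding vertices, or all of them if there are fewer. Each failure is a validation.

**Iterated OCC.** Initially all vertices are unresolved. In each round, every unresolved vertex runs the test, using the decisions of the previous rounds. The thresholds stay fixed throughout.

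### 3.2 Arbitrary protocols

An *RNC algorithm* is a randomized algorithm with polynomial work and polylogarithmic depth.

In the distributed LOCAL model, each vertex initially knows $n$, its identifier, its incident weights, its arrival time and its threshold. In each round it exchanges arbitrary messages with its neighbors. It must output its own sign.

## 4 Hard graphs for the deterministic rule

### 4.1 Pendant trees as clocks

We attach three kinds of private trees to a vertex $v$, all with unit edges:

- a *leaf* is a neighbor of $v$ of degree one;
- a *path* is a neighbor $x$ of $v$ that has one leaf of its own;
- a *fork* is a neighbor $x$ of $v$ that has two leaves of its own.

**Lemma 4.1.** *Given $t_v=t$, each attached tree contributes to $h_v$ a value in $\{-1,0,1\}$ that depends only on the arrival times in that tree. The mean is $t$ for a leaf, $t-t^2$ for a path, and, for a fork,*
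$$M(t)=\tfrac23\bigl(1-(1-t)^3\bigr)-t.$$

*Proof.* A leaf that arrives before its neighbor has $h=0$ and is included. Suppose that the neighbor $x$ of $v$ has $\ell\in\{0,1,2\}$ leaves of its own and arrives at time $s<t$. It is included iff none of those leaves has arrived, which has probability $(1-s)^\ell$. The mean contribution is therefore $\int_0^t(2(1-s)^\ell-1)\,ds$. □

### 4.2 Imposing an order

Let $H$ be a graph on $\{1,\dots,m\}$ with degrees $d_j\ge1$. Put
$$\varepsilon=\frac1{400m^2},\qquad N=\frac{4m^2}{\varepsilon^2},\qquad \alpha_j=\frac14+\frac j{4m}.$$
Define an unweighted graph $G_H$ as follows.

- Replace each vertex $j$ by a *cloud* $V_j$ of $N$ pairwise non-adjacent vertices.
- Join $V_i$ completely to $V_j$ whenever $ij$ is an edge of $H$.
- Attach $N$ paths and $(d_j-1+\alpha_j)N$ leaves to every vertex of $V_j$.

This graph has size polynomial in $m$ and can be built in logarithmic space. The trees hold cloud $j$ back until about time $\alpha_j$, so the clouds make their decisions in the order $1,\dots,m$.

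**Lemma 4.2.** *With probability $1-e^{-\Omega(m)}$, the deterministic rule includes at least $N/3$ vertices of $V_j$ for every $j\in I(H)$, and at most $N/40$ for every $j\notin I(H)$.*

*Proof.* Let $a_i(t)$ count the included vertices of $V_i$ that arrive before time $t$. For $v\in V_j$ write
$$h_v=2\sum_{i:\,ij\in E(H)}a_i(t_v)+Y_v. \tag{2}$$
Here $Y_v$ is the contribution of the trees at $v$, minus the number of earlier neighbors of $v$ in other clouds.

Given $t_v=t$, the variable $Y_v$ is a sum of at most $2mN$ independent terms in $[-1,1]$. By Lemma 4.1 its mean is
$$N(t-t^2)+(d_j-1+\alpha_j)Nt-d_jNt=Nt(\alpha_j-t).$$
Except with probability $2mNe^{-m}+2me^{-2m^2}$, both of the following hold.

- For all $j$ and all $v\in V_j$, we have $|Y_v-Nt_v(\alpha_j-t_v)|\le\varepsilon N$.
- Every cloud has $N|J|\pm\varepsilon N$ arrivals in every interval $J$.

Assume both. Put $I=I(H)$ and $\eta=72m\varepsilon=0.18/m$. We claim:

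(a) if $j\notin I$, every vertex of $V_j$ that arrives after time $8\varepsilon$ is excluded;

(b) if $j\in I$, every vertex of $V_j$ that arrives at or after time $\alpha_j+\eta$ is included.

Suppose that $v\in V_j$ is the earliest counterexample, and let $t=t_v$.

**Case 1: $j\in I$.** No neighbor $i$ of $j$ lies in $I$. By (a) for earlier vertices, each has $a_i(t)\le9\varepsilon N$. Since $t\ge1/4$ and $t-\alpha_j\ge\eta$, equation (2) gives
$$h_v/N\le18(m-1)\varepsilon+\varepsilon-\eta/4<0.$$
So $v$ is included.

**Case 2: $j\notin I$ and $t<\alpha_j-8\varepsilon$.** Both $t$ and $\alpha_j-t$ exceed $8\varepsilon$, and one of them is at least $1/8$. Their product exceeds $\varepsilon$, so $h_v\ge Y_v>0$ and $v$ is excluded.

**Case 3: $j\notin I$ and $s:=t-\alpha_j\ge-8\varepsilon$.** By (1), $j$ has a neighbor $i<j$ in $I$. By (b) for earlier vertices,
$$a_i(t)/N\ge t-\alpha_i-\eta-\varepsilon\ge s+\tfrac1{4m}-\eta-\varepsilon.$$
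Also $Y_v/N\ge-ts-\varepsilon$. Therefore
$$h_v/N\ge(2-t)s+\tfrac1{2m}-2\eta-3\varepsilon\ge\tfrac{0.14}{m}-19\varepsilon>0,$$
and $v$ is excluded.

Each case is a contradiction, so (a) and (b) hold. A cloud outside $I$ thus has at most $9\varepsilon N\le N/40$ included vertices. Since $m\ge2$, a cloud in $I$ has at least $(\frac12-\eta-\varepsilon)N\ge N/3$. □

### 4.3 Carrying one bit over a long distance

The clouds above must be large, because their sums fluctuate by about $\sqrt N$. To approach distance $\sqrt n$, we use heavy cliques whose sums stay in $\{-1,0,1\}$.

Let $L$ be large and even. Take an even $k=\Theta(\log L)$ and $N=\Theta(L\log L)$, both with sufficiently large constants. Put $\gamma=1/(30L)$.

A *latch* is a clique on $N$ vertices with edge weight $123k$. Form layers $0,\dots,L$, each consisting of $k$ disjoint latches. Join consecutive layers completely by unit edges. We obtain two graphs by attaching the following trees to every latch vertex.

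| Layer | $G_0$ | $G_1$ |
|---|---|---|
| $0$ | $120k$ leaves | $40k$ forks |
| odd | $k/2$ leaves | $k/2$ leaves |
| even, other than $0$ and $L$ | $10k$ forks | $10k$ forks |
| $L$ | $120k$ leaves | $120k$ leaves |

A fork has three vertices, so we can place both graphs on the same set of $O(L^2\log^3L)$ vertices. We give them the same arrival times.

**Lemma 4.3.** *With probability $1-o(1)$, some latch vertex in layer $L-1$ receives different signs in $G_0$ and $G_1$.*

*Proof.* **Latches.** We first show by induction that the running sum of signs in each latch lies in $\{-1,0,1\}$. While this holds, the adjacent layers and the trees contribute at most $122k$ in absolute value to $h_v$, for any latch vertex $v$. So if the sum in $v$'s latch is $\pm1$, the heavy edges force $v$ to cancel it.

Call a latch *loaded* when it has had an odd number of arrivals. Call its first, third, fifth, … arrivals *readers*. Both notions depend only on the arrival times.

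Let $S_i(t)$ be the sum of the signs in the latches of layer $i$ before time $t$, with $S_{-1}=S_{L+1}=0$. A reader $v$ in layer $i$ has
$$h_v=S_{i-1}(t_v)+S_{i+1}(t_v)+Y_v,$$
where $Y_v$ is now the contribution of its trees.

**A good event.** With probability $1-o(1)$, all of the following hold.

1. In both graphs, every $Y_v$ is within $0.05k$ of its mean given $t_v$.
2. Whenever a latch vertex arrives during $[0.2,0.7]$, each adjacent layer has between $0.45k$ and $0.55k$ loaded latches.
3. Every latch has at least two arrivals in every subinterval of $[0,1]$ of length $\gamma$.

For item 2, condition on the arrival time $t$. The latches of an adjacent layer are then loaded independently, each with probability $\frac12(1-(1-2t)^N)=\frac12\pm o(1)$. By Hoeffding's inequality, items 1 and 2 fail at a given vertex with probability $e^{-\Omega(k)}$. For item 3, cut $[0,1]$ into pieces of length $\gamma/3$. A latch misses a given piece with probability at most $e^{-\gamma N/3}$. Union bounds now give all three items.

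On this event, a reader arriving at $t\in[0.2,0.7]$ sees $|S_i(t)|\le0.55k$ in each adjacent layer $i$. Moreover,
$$\text{if all readers of layer $i$ in $[t-\gamma,t)$ have sign $s$, then } sS_i(t)\ge0.45k. \tag{3}$$
Indeed, the last arrival in each loaded latch is such a reader.

The function $M$ is concave, with $M(0)=0$. Evaluating it at $0.2$, $0.4$, $2/3$ and $0.7$ gives
$$10M\ge1.22\text{ on }[0.2,0.4],\qquad 10M\ge-0.52\text{ on }[0,0.7],\qquad 10M\le-0.24\text{ on }[\tfrac23,0.7].$$

**The graph $G_0$.** We claim that readers in even layers are excluded during $[0.2,0.7]$, and readers in odd layers are included during $[0.3,0.7]$. Consider the earliest counterexample $v$.

- In layer $0$ or $L$, we have $h_v/k\ge24-0.05-0.55>0$.
- In another even layer with $t_v\le0.4$, we have $h_v/k\ge1.22-0.05-1.1>0$.
- In such a layer with $t_v>0.4$, (3) gives $h_v/k\ge0.9-0.52-0.05>0$.
- In an odd layer, (3) gives $h_v/k\le-0.9+0.35+0.05<0$.

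So there is no counterexample.

**The graph $G_1$.** We show by induction on $i<L$ that the readers of layer $i$ have sign $(-1)^i$ during $[\frac23+i\gamma,\,0.7]$. For $i>0$ we apply (3) to layer $i-1$.

- For $i=0$, we have $h_v/k\le0.55-0.96+0.05<0$.
- For odd $i$, we have $h_v/k\ge0.45-0.55+\frac13-0.05>0$.
- For even $i>0$, we have $h_v/k\le-0.45+0.55-0.24+0.05<0$.

For $i=L-1$ the interval is $[0.7-\gamma,0.7]$. By item 3 it contains a reader of that layer. This reader is included in $G_0$ and excluded in $G_1$. □

## 5 Hard separable sums for the randomized rule

The *separable sums* of [1] have the form
$$F(X)=\sum_l g\Bigl(\sum_{e\in X\cap S_l}w_l(e)\Bigr)-\sum_{e\in X}c(e),$$
with $g$ concave and non-decreasing, and with non-negative weights and costs.

Take $H,N,\varepsilon,\alpha_j$ as in Section 4.2. The ground set now consists of the clouds alone. Put $x_j=|X\cap V_j|$, $k_j=(1-\alpha_j)N$ and $\Lambda=m^2N$. Define
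$$F_H(X)=2\sum_{ij\in E(H)}\min(1,x_i+x_j)-\sum_j(2d_j-1)x_j-\Lambda\sum_j[x_j-k_j]_+ .$$
Since $-[x-k]_+=k\min(1,x/k)-x$, this is a separable sum with $g=\min(1,\cdot)$ and polynomially many terms. Adding a polynomially bounded constant makes it non-negative without affecting the algorithm.

**Lemma 5.1.** *With probability $1-O(1/m)$, the output of the randomized rule on $F_H$ meets exactly the clouds $V_j$ with $j\in I(H)$.*

*Proof.* Call the first $\alpha_jN$ arrivals of $V_j$ *early*. Suppose that an early element has no included predecessor in its cloud. Then $|B\cap V_j|>k_j$, so $\Delta_-\ge\Lambda$, while $\Delta_+\le1$. Hence the probability that any early element is included is at most $mN/\Lambda=1/m$.

Call $V_j$ *blocked* once an element of $V_j$, or of a cloud adjacent to it in $H$, has been included. An element of a blocked cloud has $\Delta_+\le-1$. Submodularity gives $\Delta_-\ge-\Delta_+\ge1$, so it is excluded. A non-early element of an unblocked cloud has $\Delta_+=1$ and $\Delta_-\le2d_j-1$. It is included with probability at least $1/(2m)$.

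Fix arrival times for which every cloud has $N|J|\pm\varepsilon N$ arrivals in every interval $J$. This discards probability at most $2me^{-2m^2}$. Elements of $V_j$ arriving before $\alpha_j-\varepsilon$ are then early. The window $J_j=[\alpha_j-\varepsilon,\alpha_{j+1}-\varepsilon)$ contains at least $(\frac1{4m}-3\varepsilon)N\ge N/(8m)$ non-early elements of $V_j$. So the probability that some $V_j$ is still unblocked at the end of $J_j$ is at most $me^{-N/(16m^2)}$.

Assume that no early element is included, and that each $V_j$ is blocked by the end of $J_j$. Then $V_j$ can receive an inclusion only during $J_j$, and no other cloud can receive one during $J_j$. It therefore receives one iff no adjacent cloud $V_i$ with $i<j$ did. This is the recursion (1). □

## 6 Analysis of algorithms

### 6.1 Depth of arbitrary protocols

**Theorem 6.1.** *Fix $\delta<1$ and $c>0$. If an RNC algorithm performs any of the following tasks, then $\mathsf P\subseteq\mathsf{RNC}$.*

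*(a) Given an unweighted graph, sample within total variation distance $\delta$ of the output of the deterministic rule in uniformly random order.*

*(b) Given an unweighted $n$-vertex graph and a uniformly random order, return with probability at least $1/2$ the output of the deterministic rule for some order in which no vertex has moved more than $n^{1-c}$ positions.*

*(c) Given an explicit separable sum with $g=\min(1,\cdot)$, sample within total variation distance $\delta$ of the output of the randomized rule in uniformly random order.*

*Proof.* For (a), run the algorithm on $G_H$. Take the set of $j$ such that at least $N/4$ vertices of $V_j$ are included. By Lemma 4.2 this set equals $I(H)$ with probability at least $1-\delta-o(1)$. Condition (1) can be checked for all $j$ in parallel, so wrong answers are detected. Independent repetition then solves a P-complete problem in RNC. Part (c) follows in the same way from Lemma 5.1.

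For (b), let $G_H$ have $n_0$ vertices. Add isolated vertices until $n^c\ge40n_0^2$, which keeps the size polynomial. Two given vertices lie within $2n^{1-c}$ positions of each other with probability at most $8n^{-c}$. So with probability at least $0.9$, no two vertices of $G_H$ are that close. Every permitted reordering then preserves their relative order. The decoding in (a) therefore succeeds with probability at least $0.4-o(1)$. □

**Example: random tie-breaking.** Part (a) also holds if ties $h_v=0$ are broken by fair coins. Attach $2N$ paths and $(d_j+\alpha_j)N$ leaves to each vertex of $V_j$. Then join a new vertex $z$ to all vertices of degree one, and let $n_1$ be the resulting size.

With probability $1/(2n_1)$, the vertex $z$ comes first and is excluded. Conditioned on this, the others are in uniformly random order, which we generate with fresh arrival times. A leaf has mean contribution $t$, and a path has mean contribution $-t^2/2$. So $Y_v$ again has mean $Nt(\alpha_j-t)$, now with at most $3mN$ terms. All three cases in Lemma 4.2 give strict inequalities, so that proof applies. Among $n_1^2$ disjoint copies of the graph, some copy reveals $I(H)$ with probability $1-o(1)$, and (1) identifies it.

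### 6.2 Distributed rounds

**Theorem 6.2.** *Consider computing all signs of the deterministic rule for uniformly random arrival times, with success probability at least $2/3$, in the LOCAL model. This requires $\Omega(\sqrt{n/\log^3n})$ rounds on graphs with integer weights $O(\log n)$. It can be done in $O(\sqrt n)$ rounds on every weighted graph.*

*Proof of the lower bound.* Choose $L=\Theta(\sqrt{n/\log^3n})$, and pad $G_0$ and $G_1$ to $n$ vertices with isolated vertices. Run an algorithm of at most $L-2$ rounds on both graphs, with the same identifiers, arrival times and random bits.

The graphs differ only in the trees at layer $0$. Hence the outputs of the latch vertices in layer $L-1$ agree. By Lemma 4.3, with probability $1-o(1)$ at least one of the two runs is wrong. So on one of the graphs, the algorithm fails with probability at least $\frac12-o(1)$. □

The upper bound is proved in Appendix A.

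### 6.3 Rounds and validations of OCC

Under the randomized rule, the hard graphs of Section 4 become easy, as does every graph with polynomially bounded integer weights.

**Theorem 6.3.** *Consider the randomized rule in uniformly random order, on a graph with positive integer edge weights of total $W\ge1$. For $0<\delta<1$, with probability at least $1-\delta$, iterated OCC resolves every vertex within*
$$e^2(1+\ln n)+\ln(nW/\delta)+2$$
*rounds. On the unweighted complete graph with $n$ odd, it needs at least $\frac14\log_2n$ rounds with probability $1-o(1)$.*

Each round is one exchange between neighbors, followed by sums and comparisons. For polynomial $W$, this gives $O(\log n)$ LOCAL rounds and polylogarithmic parallel depth. The proof is in Appendix B.

**Theorem 6.4.** *Consider a uniformly random order, delay $\tau\ge1$, and a graph with arbitrary non-negative weights and at most $dn/2$ edges, where $1\le d\le n-1$. The expected number of validations is at most $\tau d$ for either rule, and at most $2\tau(1+\ln d)$ for the randomized rule.*

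*If $d\ge4$ is even and $(d+1)\tau\le n$, there is such a graph with unit weights on which the expectation is at least $\tau d/8$ for the deterministic rule, and at least $\frac\tau8\ln\frac d2$ for the randomized rule.*

The bound $\tau d$ is that of [1]. The theorem is proved in Appendix C.

## 7 Related Work

**The same question for other algorithms.** Blelloch, Fineman and Shun [4] and Fischer and Noever [5] show that a random order removes the sequential behavior of greedy independent set and matching. Theorem 6.1 shows that it does not do so for greedy max cut, unless $\mathsf P\subseteq\mathsf{RNC}$. We know of no earlier hardness result for the parallel simulation of that algorithm in random order. Its approximation ratio was studied by Costello, Shapira and Tetali [8].

**Related techniques.** The test and Lemma 3.1 are due to Pan et al. [1], who go on to bound $\min(1,U/D_v)$ by $U$ on unweighted graphs. Feng, Hayes and Yin [9] resolve Markov chain updates before their inputs are fully known, and iterated OCC follows that idea. Our factorial estimate in Appendix B is in the style of [9] and of Liu and Yin [10]. Those works assume a Lipschitz or bounded-influence condition. Here the influences $w_{xv}/D_v$ depend on the order and have no constant bound on their sums. We handle this by weighting each vertex by $D_v$.

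**Other cut problems.** Finding a *locally optimal* cut is P-complete on unweighted graphs [11]. Balliu et al. [12] show that it needs $\Omega(\sqrt n)$ LOCAL rounds, using a chain of completely joined layers, as we do in Section 4.3. Greedy cuts need not be locally optimal, so those bounds do not apply to them.

**Weaker requirements.** One can run greedy in an order derived from a coloring [13]. One can also give up serial equivalence, and obtain a $(\frac12-\epsilon)$-approximation for non-negative submodular functions in few rounds [14, 15, 16]. Our lower bounds do not restrict either approach.

## 8 Discussions

The coins of double greedy were introduced to raise its approximation ratio from $1/3$ to $1/2$ [2]. On shuffled unweighted graphs they also make fast serially equivalent execution possible. A random order alone does not achieve this, and on separable sums the coins do not either, unless $\mathsf P\subseteq\mathsf{RNC}$.

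Two questions remain. Does the $\tilde\Omega(\sqrt n)$ distributed bound hold with unit weights? Is the deterministic rule still P-hard when the protocol may choose any order it likes?

## A Upper bound on distributed rounds

The sign of $v$ under the deterministic rule is determined by the vertices reachable from $v$ along paths of decreasing arrival times. Let $R=\lceil6\sqrt n\rceil$. We show that, except with probability $e^{-\Omega(R)}$, no such path reaches distance $R$ from $v$. A union bound then lets every vertex compute its sign from its ball of radius $R$.

Let $Z_j$ be the set of vertices at distance $j$ from $v$, and assume $Z_R\ne\emptyset$. Put $s_0=t_v$. Let $s_j$ be the largest arrival time in $Z_j$ below $s_{j-1}$, or $0$ if there is none. By induction, the first vertex of a decreasing path in $Z_j$ has arrival time at most $s_j$. So a decreasing path to $Z_R$ forces $s_R>0$.

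Condition on the times in $Z_0,\dots,Z_{j-1}$. With probability at least $1/2$, no time in $Z_j$ lies in
$$\Bigl(s_{j-1}-\frac1{2|Z_j|},\ s_{j-1}\Bigr).$$
At least $R/2$ of the indices $j\in\{1,\dots,R\}$ have $|Z_j|\le2n/R$. By comparison with a binomial variable, the event above occurs for at least $R/8$ of them, except with probability $e^{-\Omega(R)}$. If also $s_R>0$, then
$$1\ge s_0-s_R\ge\frac R8\cdot\frac R{4n}>1,$$
a contradiction. □

## B Proof of round bounds for iterated OCC

### B.1 Upper bound

Let $v_1,\dots,v_n$ be the order. Let $C_k$ be the set of vertices unresolved after round $k$, with $C_0=V$.

Reveal the vertices and their thresholds one at a time, and let $\mathcal F_i$ be the information after $i$ steps. The tests of $v_1,\dots,v_i$ depend on the later vertices only as an unordered set. So their outcomes in all rounds are determined by $\mathcal F_i$. Define
$$\Phi_k(i)=w\bigl(C_k\cap\{v_1,\dots,v_i\},\ \{v_{i+1},\dots,v_n\}\bigr).$$

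The test of $v_i$ in round $k+1$ uses $U=w(v_i,C_k\cap\{v_1,\dots,v_{i-1}\})$. We have
$$\Phi_{k+1}(i)-\Phi_{k+1}(i-1)\le D_{v_i}\mathbf 1[v_i\in C_{k+1}].$$
Given $\mathcal F_{i-1}$ and $v_i$, the right side has expectation at most $U$, by Lemma 3.1. The vertex $v_i$ is uniform among the $n-i+1$ remaining vertices, and their values of $U$ sum to $\Phi_k(i-1)$. Hence
$$\mathbb E\,\Phi_{k+1}(i)\le\sum_{j\le i}\frac{\mathbb E\,\Phi_k(j-1)}{n-j+1}.$$
Starting from $\Phi_0\le W$ and iterating,
$$\mathbb E\,\Phi_k(i)\le W\sum_{1\le j_1<\dots<j_k\le n}\ \prod_{l=1}^k\frac1{n-j_l+1}\le W\frac{(1+\ln n)^k}{k!}.$$

If $v_i\in C_{k+1}$, then $U>0$, so $\Phi_k(i-1)\ge1$ by integrality. For $k\ge e^2(1+\ln n)$, Markov's inequality and $k!\ge(k/e)^k$ give
$$\Pr[C_{k+1}\ne\emptyset]\le nWe^{-k}.$$
Take $k=\lceil e^2(1+\ln n)+\ln(nW/\delta)\rceil$. □

### B.2 Example: complete graphs

**Lemma B.1.** *On the unweighted clique $K_{d+1}$ with $d$ even, the first $d$ signs of the randomized rule are draws without replacement from an urn holding $d/2$ signs of each kind.*

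*Proof.* Consider a vertex with $r\ge1$ successors and $a$ included predecessors. It has $D=r$ and $h=2a-(d-r)$. Thus $(D-h)/(2D)=(d/2-a)/r$. By induction, this is the fraction of plus signs among the $r$ signs left in the urn. □

Take $d=n-1$, with $n$ large. By Lemma B.1 and Hoeffding's inequality, the following holds with probability $1-o(1)$: for every $s\ge\sqrt n$, the last $s$ vertices contain at least $s/3$ of each sign. In total, each sign occurs at most $(n+1)/2$ times.

Suppose that the last $s\ge\sqrt n$ vertices are unresolved at the start of a round. Consider a vertex with $r\le s/4$ successors. The number $b$ of its resolved, excluded predecessors is at most $(n+1)/2-s/3$. Therefore
$$\hat h+U=n-1-r-2b\ge\tfrac23s-2-r>r.$$
Symmetrically, $\hat h-U<-r$. The two probabilities in the test are then $0$ and $1$, so the test fails.

Thus the last $\lceil s/4\rceil$ vertices remain unresolved. Starting from $s=n$, at least $\log_4\sqrt n=\frac14\log_2n$ rounds are needed. □

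## C Bounds on the expected number of validations

### C.1 Upper bounds

The first vertex is never validated. Any two positions hold adjacent vertices with probability at most $d/(n-1)$. So each later position is validated with probability at most $\tau d/(n-1)$. Summing gives $\tau d$.

For the randomized rule, consider a position with $r$ successors and $c$ unresolved predecessors, where $1\le c\le\tau$. Condition on its vertex $v$ and on the unordered set of these $c+r$ other vertices. Then $U+D_v$ is fixed, and the unresolved vertices form a uniform $c$-subset of that set.

If $U+D_v=0$, the test succeeds. Otherwise, Lemma 3.1 bounds the failure probability by
$$\mathbb E\,\frac{2U}{U+D_v}=\frac{2c}{c+r}\le\frac{2\tau}{r+1}.$$
Put $r_0=\lceil(n-1)/d\rceil\le2(n-1)/d$. Use the first estimate for $r<r_0$ and the second for $r\ge r_0$. The total is at most
$$r_0\frac{\tau d}{n-1}+2\tau\sum_{r=r_0}^{n-2}\frac1{r+1}\le2\tau+2\tau\ln d .\qquad\square$$

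### C.2 Example: disjoint cliques

Put $q=d+1$. Take $\lfloor n/q\rfloor$ disjoint copies of $K_q$, and leave the remaining vertices isolated.

For $2\le j\le q$, call the $j$-th arrival in a clique *close* if it lies within $\tau$ positions of the $(j-1)$-th. The gaps of a uniform $q$-subset of the positions are exchangeable. So this event has the same probability as the event that the clique meets the first $\tau$ positions. Since $q\tau\le n$, that probability is at least
$$1-(1-\tau/n)^q\ge\frac{q\tau}{2n}.$$
For each $j$, the expected number of cliques whose $j$-th arrival is close is therefore at least $\tau/4$.

Closeness is independent of the sequence of signs in the clique. For a close vertex, the interval $[\hat h-U,\hat h+U]$ contains both the true $h_v$ and the value obtained by flipping the preceding sign in the clique.

**Deterministic rule.** The signs in a clique alternate, starting with $+1$. For even $j$, the two values above are $1$ and $-1$, so the test fails. There are $d/2$ such indices $j$, which gives at least $\tau d/8$ validations in expectation.

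**Randomized rule.** Consider a close vertex with $r$ successors in its clique, where $2\le r\le d-1$. The last two draws from the urn of Lemma B.1 differ with probability $\frac{d/2}{d-1}\ge\frac12$. So with probability at least $1/2$, the urn still holds both signs when this vertex arrives.

In that case $p(h_v,D_v)\in[1/r,1-1/r]$, and flipping the preceding sign changes it by exactly $1/r$. The test then fails with probability at least $1/r$. The expected number of validations is at least
$$\frac\tau4\sum_{r=2}^{d-1}\frac1{2r}\ge\frac\tau8\ln\frac d2.\qquad\square$$
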